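\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{example}{Example}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\longrightarrow}
\newcommand{\tm}[1]{\mathsf{#1}}
\newcommand{\op}[1]{\mathrm{#1}}
\newcommand{\ix}[1]{\underline{#1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\scp}{\mathrm{sc}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Exact grammars for the proofs of positive formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dowek and Jiang described the long normal proofs of a positive formula of
minimal predicate logic by a grammar of schemes, followed by an algorithm
that expands each scheme. We show that the proofs themselves, written with
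unary de Bruijn indices, form the language of a higher-order tree grammar.
This holds for the positive formulae of full intuitionistic predicate
logic. The grammar is computed in polynomial time and has order at most
$2d+1$, where $d$ is the quantifier depth. With the same notation for
proofs, some positive formulae of minimal logic need order at least $d$,
and some formula with a single negative universal quantifier has no
grammar of any order. For each fixed $d\geq1$, deciding whether a positive
formula of depth $d$ has such a proof accepted by a given tree automaton
is $d$-EXPSPACE-complete.
\end{abstract}

\section{Introduction}

A grammar for the normal proofs of a formula has to keep track of the
available hypotheses. Their number is unbounded, even in minimal
propositional logic, and the early descriptions of the normal inhabitants
of a simple type used infinitely many symbols \cite{BenYelles,TAH}.
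Context-free grammars do not suffice in general \cite{Zaionc}.

One remedy is to forget part of the proof. Takahashi, Akama and Hirokawa
\cite{TAH}, and Broda and Damas \cite{BD}, give a single name to all the
hypotheses of the same type. The resulting \emph{schemes} form a
context-free language, and a separate algorithm recovers the finitely many
proofs behind each scheme.

In predicate logic, the natural class to consider is that of
\emph{positive} formulae, whose proofs never instantiate a quantifier.
Mints \cite{Mints} proved it decidable, with all the connectives. For the
connectives $\ra$ and $\forall$, Dowek and Jiang gave a decision method
based on contexts with brackets \cite{bracket}, and obtained from it a
grammar of schemes and an expansion algorithm \cite{DJ}. They call such a
description \emph{semi-grammatical}. Their grammar has one non-terminal
for each bracketed sequent, and the known bound on the number of these
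sequents is not elementary.

In this paper, we keep the whole proof and let the non-terminals take
parameters. We write long normal proofs with de Bruijn indices
\cite{deBruijn} in unary, so that they are trees over a fixed finite
alphabet. For every positive formula, we construct a higher-order grammar
that generates exactly these trees (Theorem~\ref{main}). This goes beyond
the theorem of \cite{DJ} in three ways: no expansion algorithm is needed,
all the intuitionistic connectives are allowed, and the grammar is
computed in polynomial time. A semi-grammatical description for the larger
class of formulae follows by forgetting the indices.

The price is the order of the grammar, which is at most $2d+1$ at
quantifier depth $d$. We show that, for this notation of proofs, linear
growth is unavoidable: some formulae built with $\ra$ and $\forall$ need
order at least $d$ (Theorem~\ref{lower}). We do not determine the exact
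order between these bounds. The lower bound comes from the problem of
finding a proof accepted by a given tree automaton, which we prove
$d$-EXPSPACE-complete for each fixed $d\geq1$ (Theorem~\ref{complexity}).
This problem is different from plain provability, for which Schubert,
Urzyczyn and Walukiewicz-Chrz\k{a}szcz proved a co-2-NEXPTIME lower bound
\cite{SUW16}. We also show that one negative universal quantifier can
exclude grammars of every order (Theorem~\ref{negative}).

Several ingredients come from earlier work. Our records are bracketed
contexts \cite{bracket} enriched with indices, and arranging
eigenvariables in a tree is the basis of the automata of
\cite{SUW15,SUW16}. Clairambault and Murawski \cite{CM} used recursion
schemes and de Bruijn levels to generate the B\"ohm tree of a given term.
Representing a finite set by a functional on continuations is a standard
programming device. The lower bounds use Stockmeyer's nested counters
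\cite{Stockmeyer}, a technique applied in \cite{SUW15} to proofs with a
restricted number of eigenvariables, and finite models in the style of
Aehlig \cite{Aehlig}.

\section{Formulae, proof-terms and grammars}

\subsection{Positive formulae}

Formulae are built from atoms with $\top$, $\bot$, $\wedge$, $\vee$,
$\ra$, $\forall$ and $\exists$. Function symbols and free variables are
allowed.

\begin{definition}[Positive and negative formulae]
Atoms, $\top$ and $\bot$ have both polarities. If $A$ and $B$ have some
polarity, so do $A\wedge B$ and $A\vee B$. If $B$ has some polarity and
$A$ the opposite one, then $A\ra B$ has that of $B$. Finally,
$\forall x\,A$ is positive when $A$ is, and $\exists x\,A$ is negative
when $A$ is. The \emph{depth} of a formula is the largest number of nested
quantifiers in it.
\end{definition}

\subsection{Proof-terms}

A context $\Gamma$ is a list of formulae. Its entries are numbered from
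the end, the last one being $\Gamma(0)$. The index $i$ is written as the
tree $\ix{i}=\tm{s}^i(\tm{0})$. Figure~\ref{rules} gives the usual rules
for long normal natural deduction, with formulae taken up to renaming of
bound variables. The trees $r$ in judgements $\Gamma\vdash r\Downarrow C$
are called \emph{neutral}. We leave out the elimination of $\forall$ and
the introduction of $\exists$, since they cannot occur in a normal proof
of a positive formula.

\begin{figure}[t]
\begin{gather*}
\frac{}{\Gamma\vdash\ix{i}\Downarrow\Gamma(i)}\qquad
\frac{\Gamma\vdash r\Downarrow B\ra C\quad\Gamma\vdash t:B}
     {\Gamma\vdash\tm{app}(r,t)\Downarrow C}\qquad
\frac{\Gamma\vdash r\Downarrow C_1\wedge C_2}
     {\Gamma\vdash\tm{pr}_j(r)\Downarrow C_j}\\[1.5ex]
\frac{}{\Gamma\vdash\tm{unit}:\top}\qquad
\frac{\Gamma\vdash t_1:B_1\quad\Gamma\vdash t_2:B_2}
     {\Gamma\vdash\tm{pair}(t_1,t_2):B_1\wedge B_2}\qquad
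\frac{\Gamma\vdash t:B_j}{\Gamma\vdash\tm{in}_j(t):B_1\vee B_2}\\[1.5ex]
\frac{\Gamma,C\vdash t:B}{\Gamma\vdash\tm{lam}(t):C\ra B}\qquad
\frac{\Gamma\vdash t:B}{\Gamma\vdash\tm{gen}(t):\forall x\,B}
\ (x\notin FV(\Gamma))\\[1.5ex]
\frac{\Gamma\vdash r\Downarrow P}{\Gamma\vdash r:P}\ (P\text{ atomic})
\qquad
\frac{\Gamma\vdash r\Downarrow C_1\vee C_2\quad
      \Gamma,C_1\vdash t_1:B\quad\Gamma,C_2\vdash t_2:B}
     {\Gamma\vdash\tm{case}(r,t_1,t_2):B}\\[1.5ex]
\frac{\Gamma\vdash r\Downarrow\bot}{\Gamma\vdash\tm{abort}(r):B}\qquad
\frac{\Gamma\vdash r\Downarrow\exists x\,C\quad\Gamma,C\vdash t:B}
     {\Gamma\vdash\tm{let}(r,t):B}\ (x\notin FV(\Gamma,B))
\end{gather*}
\caption{Long normal proofs with de Bruijn indices.}\label{rules}
\end{figure}

A \emph{proof-term} of $A$ is a tree $t$ such that $\vdash t:A$. For
$\ra$ and $\forall$, these are the proof-terms of the system LJ$^+$ of
\cite{DJ}, up to $\alpha$-equivalence. Proof-terms contain no term
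variables, and derivability is invariant under injective renaming of free
variables. Hence any fresh variable may serve as $x$ in the rules for
$\tm{gen}$ and $\tm{let}$.

\subsection{Higher-order grammars}

Simple types are built from the type $o$ of trees. The order of $o$ is
$0$, and that of $\tau_1\ra\dots\ra\tau_n\ra o$, for $n\geq1$, is one more
than the largest order of the $\tau_j$.

\begin{definition}[Grammar]
A \emph{grammar} consists of finitely many typed non-terminals, among them
a start symbol $S:o$, and finitely many rules $N\,x_1\dots x_n\lra u$.
Here $u$ is a simply typed $\lambda$-term of type $o$, with free variables
among the $x_j$. It may use the non-terminals, the terminals (tree
constructors), and the constants $\varnothing:o$ and $+:o\ra o\ra o$. The
\emph{order} of the grammar is the least $k$ such that all non-terminals
have order at most $k$ and all variables, bound or free, have order less
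than $k$.
\end{definition}

Interpret $o$ by sets of finite trees, arrows by function spaces,
$\varnothing$ by the empty set, $+$ by union, and a terminal $\tm{a}$ by
$(L_1,\dots,L_n)\mapsto\{\tm{a}(t_1,\dots,t_n)\mid t_j\in L_j\}$. The
\emph{approximant} $N^0$ is constantly empty. The value of $N^{\ell+1}$ is
the union of the values of the right-hand sides for $N$, each non-terminal
$M$ being read as $M^\ell$. The \emph{language} of the grammar is
$\bigcup_\ell S^\ell$.

This is the fixed-point presentation of outside-in grammars
\cite{Damm,KS}, with no safety restriction. Abstractions, sums and
$\varnothing$ can be replaced by new non-terminals without raising the
order. Orders $0$ and $1$ give the regular and the context-free tree
languages.

\section{A grammar to enumerate proof-terms}

Fix a positive formula $A$ of depth $d$, whose bound variables are
distinct from each other and from its free variables. We first give rules
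with infinitely many non-terminals, and then turn them into a grammar.

\subsection{Scopes and records}

A \emph{position} is an occurrence of a subformula of $A$. The position
$A$ is positive, and polarity changes exactly when we pass to the left of
an implication. A \emph{scope} is either the symbol $\varepsilon$ or a
position $s$ that begins with a quantifier, whose variable we write $x_s$.
For a position $p$, let $\scp(p)$ be the nearest quantified position
strictly above $p$, or $\varepsilon$ if there is none. Taking $\scp(s)$ as
the parent of $s$ makes the scopes a tree of height $d$ with root
$\varepsilon$. In every tree, a node counts among its own ancestors.

For negative positions $h$ and $e$, write $h\leadsto e$ if $e$ is reached
from $h$ by zero or more steps, each to a side of a conjunction or to the
right of an implication. The left sides $g_1,\dots,g_n$ of the
implications crossed are the \emph{premises} of this path. They are
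positive and, like $e$, have scope $\scp(h)$. Let
$E_{h,e}(i;t_1,\dots,t_n)$ be the neutral tree with head $\ix{i}$ that
follows this path with $\tm{pr}_1$, $\tm{pr}_2$ and $\tm{app}$, using
$t_1,\dots,t_n$ as arguments.

\begin{definition}[Records and chains]
A \emph{record} $a$ of scope $s$ has the following fields:
\begin{itemize}
\item a finite set $I_h(a)$ of natural numbers, for each negative position
$h$ with $\scp(h)=s$;
\item a finite set $R_{s'}(a)$ of records of scope $s'$, for each child
$s'$ of $s$.
\end{itemize}
A \emph{chain} of scope $s$ is a sequence $(a_0,\dots,a_k)$ of records
whose scopes are the ancestors $\varepsilon=s_0,\dots,s_k=s$ of $s$.
\end{definition}

A record lists the hypotheses attached to one eigenvariable, and the
records of the eigenvariables introduced below it.

\begin{definition}[Operations on chains]
Let $\rho=(a_0,\dots,a_k)$ be a chain of scope $s$.
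\begin{itemize}
\item The shift $\up$ adds $1$ to every number in a record or chain, at
all levels.
\item For a child $s'$ of $s$, $\op{open}_{s'}(\rho)$ is $\rho$ followed
by the record of scope $s'$ with empty fields.
\item For a negative position $h$ with $\scp(h)=s$,
$\op{add}_h(\rho)=(b_0,\dots,b_k)$, where $b_k$ is $\up a_k$ with $0$
inserted in $I_h$ and, for $j<k$, $b_j$ is $\up a_j$ with $b_{j+1}$
inserted in $R_{s_{j+1}}$.
\end{itemize}
Let $\sigma$ be another chain and $c$ a common ancestor of the two scopes.
The chain $\sigma\lhd_c\rho$ is $\rho$ with its records down to scope $c$,
inclusive, replaced by those of $\sigma$. We say that $\sigma$
\emph{branches off} $\rho$ at $c$ if the chains agree down to scope $c$
and each later record of $\sigma$ belongs to the corresponding field of
the preceding one.
\end{definition}

Notice that $\op{add}$ never removes the older versions of a record. These
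versions are harmless, because what they say remains true. So the only
operations needed on sets are insertion, shift and choice of an element,
and all three can be simply typed.

\subsection{The rules}

A scope $c$ \emph{joins} two atomic positions if they carry the same atom
and, for each variable $x_s$ of this atom, $s$ is an ancestor of $c$.

\begin{definition}[Record rules]\label{recordrules}
There is a non-terminal $N_g(\rho)$ for each positive position $g$ and
each chain $\rho$ of scope $\scp(g)$. The \emph{introduction rules} are
\[
\begin{array}{ll}
N_g(\rho)\lra\tm{unit}&\text{if }g=\top,\\
N_g(\rho)\lra\tm{pair}(N_{g_1}(\rho),N_{g_2}(\rho))
  &\text{if }g=g_1\wedge g_2,\\
N_g(\rho)\lra\tm{in}_j(N_{g_j}(\rho))&\text{if }g=g_1\vee g_2,\\
N_g(\rho)\lra\tm{lam}(N_{g'}(\op{add}_h(\rho)))&\text{if }g=h\ra g',\\
N_g(\rho)\lra\tm{gen}(N_{g'}(\op{open}_g(\rho)))
  &\text{if }g=\forall x_g\,g'.
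\end{array}
\]
For the \emph{elimination rules}, choose a path $h\leadsto e$ with
premises $g_1,\dots,g_n$, a common ancestor $c$ of $\scp(g)$ and
$\scp(h)$, a chain $\sigma$ of scope $\scp(h)$ that branches off $\rho$ at
$c$, and a number $i$ in the field $I_h$ of the last record of $\sigma$.
Abbreviate
\[
r=E_{h,e}(i;N_{g_1}(\sigma),\dots,N_{g_n}(\sigma)),\qquad
N'(\sigma')=N_g(\sigma'\lhd_c\up\rho).
\]
The rules are
\[
\begin{array}{ll}
N_g(\rho)\lra r&\text{if $g$, $e$ are atomic and $c$ joins them},\\
N_g(\rho)\lra\tm{abort}(r)&\text{if }e=\bot,\\
N_g(\rho)\lra\tm{case}(r,N'(\op{add}_{e_1}(\sigma)),
   N'(\op{add}_{e_2}(\sigma)))&\text{if }e=e_1\vee e_2,\\
N_g(\rho)\lra\tm{let}(r,N'(\op{add}_{e'}(\op{open}_e(\sigma))))
   &\text{if }e=\exists x_e\,e'.
\end{array}
\]
The start symbol is $N_A(\rho_0)$, where $\rho_0$ consists of the empty
record of scope $\varepsilon$.
\end{definition}

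\begin{proposition}\label{finite}
The set of trees generated from $N_A(\rho_0)$ is the language of a grammar
of order at most $2d+1$, computable from $A$ in polynomial time.
\end{proposition}

\begin{proof}
We pass records and chains as the lists of their fields. A field $I_h$ has
type $o$, and a set $I$ is represented by $\{\ix{i}\mid i\in I\}$. If
$\vec\tau$ lists the types of the fields of scope $s$, then a field $R_s$
has type $(\vec\tau\ra o)\ra o$. A set $R$ of records is represented by
the functional $k\mapsto\bigcup_{a\in R}k(\ulcorner a\urcorner)$, where
$\ulcorner a\urcorner$ is the list representing $a$. By induction from the
leaves, the fields of a scope at depth $j$ have order at most $2(d-j)$.

The operations on fields are expressed by the following terms.
\[
\begin{array}{l|l|l}
&\text{set $X$ of numbers}&\text{set $Z$ of records}\\\hline
\text{empty set}&\varnothing&\lambda k.\,\varnothing\\
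\text{insertion of $0$, or of $\vec u$}&X+\tm{0}
   &\lambda k.\,Z\,k+k\,\vec u\\
\text{shift}&\tm{s}\,X&\lambda k.\,Z\,(\lambda\vec y.\,k\,(\up\vec y))
\end{array}
\]
In the last entry, $\up\vec y$ is the list of the shifts of the fields
$\vec y$, defined by recursion on the tree of scopes. By induction on this
tree, these terms map representations to the representations of the
intended results. They yield terms for $\up$, $\op{open}$ and $\op{add}$,
and $\lhd_c$ only selects parameters.

The term $Z\,(\lambda\vec y.\,u)$ denotes the union of the values of $u$
as $\vec y$ ranges over the records of $Z$. Nesting at most $d$ such terms
gives the union over all chains $\sigma$ of a given scope that branch off
$\rho$ at $c$. The index $i$ occurs once in a right-hand side, so the
union over $i$ is obtained by writing the field $I_h$ in its place.

We thus have one non-terminal $N_g$ for each positive position $g$, with
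at most two introduction rules, and at most one elimination rule for each
triple $(h,e,c)$. We add the rule
$S\lra N_A\ulcorner\rho_0\urcorner$. By induction on $\ell$, the set
$N_g^\ell(\ulcorner\rho\urcorner)$ consists of the trees derived from
$N_g(\rho)$ by a derivation of height at most $\ell$. Hence the language
is the required one.

All variables have order at most $2d$, so the grammar has order at most
$2d+1$. There are $O(|A|^4)$ rules. A chain has $O(|A|)$ fields, each with
a type of size $O(|A|)$. The term for a shift visits each lower scope
once, and in $\op{add}_h$ the record $b_j$ contains one copy of $b_{j+1}$.
So each operation is a list of terms of polynomial size. A right-hand side
nests a bounded number of operations, and can be written in polynomial
time.
\end{proof}

\begin{example}
The running example of \cite{DJ} is $(B\ra Q)\ra Q$, where $B$ is
$\forall y\,((P(y)\ra Q)\ra P(y)\ra Q)$. After unfolding, and removing the
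fields and choices that contribute nothing, its grammar is
\begin{align*}
S&\lra\tm{lam}(N\;\ix{0}\;(\lambda k.\,\varnothing))\\
N\,X\,Z&\lra Z\,(\lambda U\,V.\,\tm{app}(U,V))\\
N\,X\,Z&\lra\tm{app}(X,\tm{gen}(\tm{lam}(\tm{lam}(N\,(\tm{s}^2X)\,Z'))))
\end{align*}
where
$Z'=\lambda k.\,Z\,(\lambda U\,V.\,k\,(\tm{s}^2U)\,(\tm{s}^2V))
+k\,\ix{1}\,\ix{0}$. After two uses of the last rule, $Z$ holds the pairs
$(\ix{3},\ix{2})$ and $(\ix{1},\ix{0})$. The proof can end with
$\tm{app}(\ix{3},\ix{2})$ or $\tm{app}(\ix{1},\ix{0})$. It cannot end with
$\tm{app}(\ix{3},\ix{0})$, which would confuse two eigenvariables.
\end{example}

\section{Generating exactly the proof-terms}

To relate records to contexts, we remember where each eigenvariable and
each hypothesis comes from.

\begin{definition}[Environment]
An \emph{environment} $\mathcal E$ consists of a finite tree of
\emph{frames} and a list. Each frame has a scope. The root has scope
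$\varepsilon$, and the scope of a child of $f$ is a child of the scope of
$f$. The frames other than the root are distinct variables that do not
occur in $A$. The list consists of pairs $(h,f)$, where $h$ is a negative
position and $f$ a frame of scope $\scp(h)$. Its entries $\mathcal E(i)$
are numbered from the end.

If $f$ has scope $\scp(p)$, then $p[f]$ is the formula at $p$ with each
free $x_s$ replaced by the ancestor of $f$ of scope $s$. The context
$\Gamma_{\mathcal E}$ is obtained by replacing each pair $(h,f)$ of the
list by $h[f]$.
\end{definition}

\begin{proposition}\label{match}
Let $g,e$ be atomic positions, and $f,f'$ frames of scopes $\scp(g)$ and
$\scp(e)$. If the scope of some common ancestor of $f$ and $f'$ joins $g$
and $e$, then $g[f]=e[f']$. Conversely, if $g[f]=e[f']$, then the scope of
their deepest common ancestor joins $g$ and $e$.
\end{proposition}

\begin{proof}
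In the first case, the two substitutions agree on the variables of the
common atom. For the converse, replace each frame of scope $s$ by $x_s$ in
the equality $g[f]=e[f']$. This shows that $g$ and $e$ carry the same
atom. For each $x_s$ in this atom, the equality then says that $f$ and
$f'$ have the same ancestor of scope $s$.
\end{proof}

\begin{definition}[Sound and complete records]
A frame is \emph{occupied} if it is an ancestor of a frame occurring in
the list. Let $a$ be a record and $f$ a frame of the same scope.
\begin{itemize}
\item The record $a$ is \emph{sound} for $f$ if $i\in I_h(a)$ implies
$\mathcal E(i)=(h,f)$, and each record in each $R_s(a)$ is sound for some
child of $f$ of scope $s$.
\item It is \emph{complete} for $f$ if $\mathcal E(i)=(h,f)$ implies
$i\in I_h(a)$, and, for each occupied child $f'$ of $f$, of scope $s$,
some record in $R_s(a)$ is complete for $f'$.
\end{itemize}
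A chain of the scope of $f$ is sound, or complete, for $f$ if each of its
records is so for the corresponding ancestor of $f$.
\end{definition}

\begin{proposition}[Updates]\label{update}
Let $\sigma$ be sound (resp.\ complete) for $f'$ in $\mathcal E$.
\begin{enumerate}
\item Add to the tree a new child $f^+$ of $f'$, of scope $s$. Every
record that was sound (resp.\ complete) for a frame remains so, and
$\op{open}_s(\sigma)$ is sound (resp.\ complete) for $f^+$.
\item Let $\mathcal E'$ be $\mathcal E$ with $(h,f')$ appended. Then
$\op{add}_h(\sigma)$ is sound (resp.\ complete) for $f'$ in $\mathcal E'$.
\item Let moreover $\rho$ be sound (resp.\ complete) for $f$ in
$\mathcal E$, and let $c$ be the scope of a common ancestor (resp.\ of the
deepest common ancestor) of $f$ and $f'$. Then
$\op{add}_h(\sigma)\lhd_c\up\rho$ is sound (resp.\ complete) for $f$ in
$\mathcal E'$.
\end{enumerate}
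\end{proposition}

\begin{proof}
Item 1 holds because the list is unchanged and $f^+$ is not occupied.

Appending a pair raises every old index by one. By induction on records,
this gives two facts about a record $a$ and a frame $v$.
\begin{itemize}
\item[(a)] If $a$ is sound for $v$ in $\mathcal E$, then $\up a$ is sound
for $v$ in $\mathcal E'$.
\item[(b)] The same holds for completeness when $v$ is not an ancestor of
$f'$, since the subtree of $v$ then receives no new pair.
\end{itemize}
For item 2, let $f'_0,\dots,f'_k=f'$ be the ancestors of $f'$ and let
$\op{add}_h(\sigma)=(b_0,\dots,b_k)$. We treat $b_j$ by descending
induction on $j$. For soundness, the old entries are covered by (a). The
new entry is either the index $0$ of $(h,f')$ or the record $b_{j+1}$,
which is sound for $f'_{j+1}$. For completeness, the old indices have been
shifted and the only new one is in $b_k$. An occupied child of $f'_j$ is
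either $f'_{j+1}$, for which $b_{j+1}$ is complete, or is not an ancestor
of $f'$. In the latter case it was already occupied, and (b) applies.

In item 3, the records down to scope $c$ are covered by item 2. The others
are covered by (a), resp.\ by (b), because the ancestors of $f$ strictly
below the deepest common ancestor are not ancestors of $f'$.
\end{proof}

In the next two propositions, $g$ is a positive position and $f$ is a
frame of $\mathcal E$ of scope $\scp(g)$.

\begin{proposition}[Soundness]\label{sound}
If $\rho$ is sound for $f$ and $N_g(\rho)$ generates $t$, then
$\Gamma_{\mathcal E}\vdash t:g[f]$.
\end{proposition}

\begin{proof}
We use induction on the derivation of $t$, for all environments. The
introduction rules for $\top$, $\wedge$ and $\vee$ are immediate. If
$g=h\ra g'$, append $(h,f)$ and use Proposition~\ref{update}(2). If
$g=\forall x_g\,g'$, add a new child $f^+$ of $f$, of scope $g$, and use
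Proposition~\ref{update}(1). The induction hypothesis gives a proof of
$g'[f^+]$, which is the body of $g[f]$ at the fresh variable $f^+$.

Consider an elimination rule, with the notation of
Definition~\ref{recordrules}. Start from the ancestor of $f$ of scope $c$
and follow the later records of $\sigma$. Each belongs to a sound record,
so it is sound for a child of the frame reached so far. Thus $\sigma$ is
sound for a frame $f'$ that has the same ancestor of scope $c$ as $f$. In
particular $\mathcal E(i)=(h,f')$. By induction, the tree generated by
$N_{g_j}(\sigma)$ proves $g_j[f']$. So the neutral tree generated by $r$
has type $e[f']$.
\begin{itemize}
\item If $c$ joins $g$ and $e$, then $e[f']=g[f]$ by
Proposition~\ref{match}.
\item If $e=\bot$, the rule for $\tm{abort}$ applies.
\item If $e=e_1\vee e_2$, append $(e_j,f')$. By
Proposition~\ref{update}(3) and induction, branch $j$ proves $g[f]$ in the
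context $\Gamma_{\mathcal E},e_j[f']$.
\item If $e=\exists x_e\,e'$, add a new child $f^+$ of $f'$, of scope $e$,
and append $(e',f^+)$. By Proposition~\ref{update}(1,3) and induction, the
body proves $g[f]$ in $\Gamma_{\mathcal E},e'[f^+]$. The variable $f^+$ is
fresh, so the rule for $\tm{let}$ applies.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}[Completeness]\label{complete}
If $\rho$ is complete for $f$ and $\Gamma_{\mathcal E}\vdash t:g[f]$, then
$N_g(\rho)$ generates $t$.
\end{proposition}

\begin{proof}
We use induction on $t$, for all environments. If the proof ends with an
introduction, extend the environment as in the previous proof, taking the
new frame as eigenvariable in the case of $\forall$. The new chain is
complete by Proposition~\ref{update}(1,2), and the induction hypothesis
applies.

Otherwise $t$ is $r$, $\tm{abort}(r)$, $\tm{case}(r,u_1,u_2)$ or
$\tm{let}(r,u)$, with $r$ neutral. Let $\ix{i}$ be the head of $r$ and let
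$\mathcal E(i)=(h,f')$. The rules for neutral trees show that
$r=E_{h,e}(i;t_1,\dots,t_n)$ for some path $h\leadsto e$, that $r$ has
type $e[f']$, and that $\Gamma_{\mathcal E}\vdash t_j:g_j[f']$ for the
premises $g_j$ of the path.

Let $c$ be the scope of the deepest common ancestor of $f$ and $f'$. All
the ancestors of $f'$ are occupied. Starting from the records of $\rho$
down to scope $c$, we can therefore choose a complete record for each
further ancestor of $f'$, inside the record chosen before. This gives a
chain $\sigma$ that is complete for $f'$ and branches off $\rho$ at $c$.
The field $I_h$ of its last record contains $i$. By induction,
$N_{g_j}(\sigma)$ generates $t_j$.

If $t=r$, then $g[f]=e[f']$ is atomic, so $c$ joins $g$ and $e$ by
Proposition~\ref{match}. If $t=\tm{abort}(r)$, then $e=\bot$. For
$\tm{case}$ and $\tm{let}$, extend the environment as in the previous
proof, taking the new frame as eigenvariable for $\tm{let}$. Passing from
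$f'$ to a new child does not change the deepest common ancestor with $f$.
So, by Proposition~\ref{update}(1,3), the chains given to the branches are
complete for $f$, and by induction the branches generate $u_1$ and $u_2$,
or $u$.
\end{proof}

\begin{theorem}\label{main}
Given a positive formula $A$ of intuitionistic predicate logic, of depth
$d$, one can compute in time polynomial in $|A|$ a grammar of order at
most $2d+1$ whose language is exactly the set of long normal proofs of
$A$, written with unary de Bruijn indices.
\end{theorem}

\begin{proof}
In the environment with one frame and an empty list, $\rho_0$ is both
sound and complete. Apply Propositions~\ref{sound}, \ref{complete}
and~\ref{finite}.
\end{proof}

To recover a semi-grammatical description, retain of each field $I_h$ only
whether it is empty, and let the elimination rules print $h$ in place of
$\ix{i}$. Finitely many chains remain, so this gives a regular tree
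grammar. Its derivations are the images of the derivations by record
rules. Each of its trees thus comes from a finite non-empty set of
proof-terms, which is computed by running the record rules along it.

\section{Proof-terms under a regular constraint}

A \emph{constraint} is a nondeterministic finite tree automaton or, up to
a polynomial translation, a regular tree grammar. We now ask whether a
formula has a proof-term that satisfies a given constraint. Put
$\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The classes $k$-EXPTIME
and $k$-EXPSPACE are defined by the bounds $\exp_k(\poly)$. For $d\geq1$,
alternating time $\exp_d(\poly)$ equals $d$-EXPSPACE \cite{CKS}.

Given an automaton and a set $L$ of trees, let $\op{st}(L)$ be the set of
states from which some tree of $L$ is accepted.

\subsection{An upper bound}

\begin{proposition}\label{upper}
For fixed $d\geq1$, the problem whether a given positive formula of depth
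at most $d$ has a proof-term satisfying a given constraint is in
$d$-EXPSPACE.
\end{proposition}

\begin{proof}
Let the automaton have $m$ states. \emph{Abstract} a record by replacing,
at all levels, each set $I$ of numbers by
$\op{st}(\{\ix{i}\mid i\in I\})$. Insertion of $0$ becomes union with
$\op{st}(\{\tm{0}\})$, and the shift becomes inverse image under the
transition relation of $\tm{s}$. Abstraction commutes with all the
operations on chains. Also, the abstract chains that branch off the
abstraction of $\rho$ are exactly the abstractions of the chains that
branch off $\rho$.

Hence the following alternating procedure determines whether $N_g(\rho)$
generates a tree accepted from $q$. Its configuration is the triple formed
by $g$, the abstraction of $\rho$, and $q$. It guesses a rule and a run of
the automaton on the right-hand side, and checks that the state at the
index, if there is one, lies in the field $I_h$. It then continues
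universally with each non-terminal. If it accepts, it can do so without
repeating a triple on any branch. It remains to bound the number of
triples on a branch.

There are at most $\exp_{d-j+1}(\poly)$ abstract records of scopes at
depth $j$. So the number of those with a scope other than $\varepsilon$ is
bounded by some $B=\exp_d(\poly)$. For the first record of the chain we
need a finer argument. The powers of a binary relation on $m$ points are
periodic from the exponent $(m-1)^2+1$ on \cite{Schwarz}. Thus, with
$\theta=m^2$, there is $1\leq\pi\leq2^{m^2}$ such that
$\up^{\theta+\pi}=\up^{\theta}$ on abstract records.

Along a branch, the first record changes only when $\op{add}$ is applied.
It is then shifted and receives one insertion, among at most $B+|A|$
possible ones. After $\ell$ such steps it is the fieldwise union
$\bigcup_{j\leq\ell}\up^{\ell-j}a_j$, where the record $a_j$ holds only
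the $j$-th insertion. It is determined by the last $\theta$ insertions
(all of them if $\ell<\theta$) and by
\[
O_\ell=\bigcup_{j\leq\ell-\theta}\up^{\ell-j}a_j.
\]
Periodicity gives $O_\ell\subseteq O_{\ell+\pi}$. The fields of $O_\ell$
have at most $B+m|A|$ elements in all, so $O_\ell$ takes at most
$\pi(B+m|A|+1)$ values on the branch. The number of triples on the branch
is therefore at most
\[
|A|\cdot m\cdot B^d\cdot(B+|A|+1)^\theta\cdot\pi(B+m|A|+1),
\]
which is $\exp_d(\poly)$. Each step also takes time $\exp_d(\poly)$.
\end{proof}

\subsection{Constraints as programs}

A proof cannot discard a hypothesis. A constraint, however, can require
certain indices to be small, so that some hypotheses become unusable
unless they are renewed. We use this to implement pointers that can be
overwritten.

\begin{definition}[Tree machine]
A \emph{tree machine} has finitely many states, registers $0,\dots,r-1$
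and colours $0,\dots,m-1$, with $r,m\geq1$. Its memory is a finite tree
whose nodes carry sets of colours, and each register points to a node.
Initially the tree is an uncoloured root. Each state has finitely many
instructions, of the following kinds, where $a,b$ are registers and $c$ is
a colour:
\begin{enumerate}
\item set $a$ to $b$ and go to $q'$;
\item set $a$ to some child of $b$ and go to $q'$;
\item create an uncoloured child of $b$, set $a$ to it and go to $q'$;
\item give colour $c$ to $a$ and go to $q'$;
\item accept, provided $a$ has colour $c$;
\item accept;
\item continue in both $q_1$ and $q_2$, on separate copies of the memory.
\end{enumerate}
The choices of instructions and children are existential. A configuration
is accepting if it has a finite computation tree whose leaves all accept.
\emph{At height $d$}, instruction 3 requires $b$ to have depth less than
$d$.
\end{definition}

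With a unary predicate $P$, a nullary predicate $Q$ and a variable $z$,
define
\begin{align*}
K(x)&=((P(x)\ra Q)\ra Q)\ra P(x),\\
M(x)&=(P(x)\ra(P(x)\ra Q)\ra Q)\ra P(x),\\
G_0(y)&=K(y),\\
G_{j+1}(y)&=\bigl(\forall x\,((P(x)\ra P(y))\ra K(x)\ra M(x)\ra
            G_j(x)\ra P(x))\bigr)\ra P(y),\\
A_d&=Q\ra(Q\ra Q\ra Q)\ra K(z)\ra M(z)\ra G_d(z)\ra(P(z)\ra Q)\ra Q.
\end{align*}
The formula $A_d$ is positive and has depth $d$.

\begin{proposition}\label{simulation}
From a tree machine, one can compute in polynomial time a constraint that
is satisfied by some proof-term of $A_d$ if and only if the machine
accepts at height $d$.
\end{proposition}

\begin{proof}
Consider trees of height at most $d$ whose nodes are variables, with root
$z$. A context \emph{describes} such a tree if its formulae, possibly
repeated, are:
\begin{itemize}
\item $Q$ and $Q\ra Q\ra Q$;
\item $K(x)$, $M(x)$ and $G_{d-j}(x)$ for each node $x$ at depth $j$;
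\item $P(x)\ra P(y)$ for each node $y$ and each child $x$ of $y$;
\item some \emph{handles} $P(x)\ra Q$ and some \emph{marks} $P(x)$, where
$x$ is a node.
\end{itemize}
Write application by juxtaposition, $\lambda$ for $\tm{lam}$, $\Lambda$
for $\tm{gen}$, and $*$ for an arbitrary index. For a neutral tree $t$,
define the patterns
\[
\begin{array}{ll}
\op{keep}_i[t]=\ix{i}\,(*\,(\lambda t)),&
\op{down}_i[t]=\ix{i}\,(*\,(*\,(\lambda t))),\\
\op{mark}_i[t]=\ix{i}\,(*\,(\lambda\lambda t)),&
\op{new}_i[t]=\ix{i}\,(*\,(\Lambda\lambda\lambda\lambda\lambda
              (*\,(\lambda t)))).
\end{array}
\]
In a context that describes a tree, the shape of a proof of $P(x)$
determines the kind of its head. With no argument, the head is a mark.
With a neutral argument, it is $P(x')\ra P(x)$ for a child $x'$. With an
argument $\lambda t$ or $\lambda\lambda t$, where $t$ is neutral, it is
$K(x)$ or $M(x)$ respectively. With an argument beginning with $\Lambda$,
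it is $G_j(x)$ with $j\geq1$.

Suppose that $i$ is the index of a handle of $x$. It follows that a
pattern has an instance proving $Q$ if and only if $t$ proves $Q$ in a
context extended as follows.
\begin{itemize}
\item For $\op{keep}$: by a handle of $x$.
\item For $\op{down}$: by a handle of some child of $x$.
\item For $\op{mark}$: by a mark of $x$ and then a handle of $x$.
\item For $\op{new}$: by the four hypotheses of a new child of $x$ and
then a handle of this child. This requires $x$ to have depth less than
$d$.
\end{itemize}
In each case the extended context describes a tree and ends with a handle.

A context \emph{codes} a memory if it describes its tree, its length is a
multiple of $m$, each index $a<r$ is a handle of the node in register $a$,
and a node has colour $c$ exactly when it has a mark preceded by $c$
hypotheses modulo $m$. The index of such a mark is congruent to $-1-c$
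modulo $m$.

Suppose that a context ends with a handle, that its length is known modulo
$m$, and that we know the index of a handle for the intended value of each
register. Apply $\op{keep}_0$ until the length is $-r$ modulo $m$. Then
apply one $\op{keep}$ for each register, from $r-1$ down to $0$, at the
current index of its handle. This restores the conditions on length and
registers, and changes neither the tree nor the colours. We write
$\op{fix}[\,]$ for this sequence of fewer than $m+r$ patterns. Below, the
data it needs depend only on the instruction.

The constraint is a regular tree grammar with a non-terminal $U_q$ for
each state $q$. Each instruction of $q$ gives a right-hand side for $U_q$:
\[
\begin{array}{ll@{\qquad}ll}
1.&\op{fix}[U_{q'}]
 &5.&\ix{a}\;\ix{j},\text{ for any }j\equiv-1-c\pmod m\\
2.&\op{down}_b[\op{fix}[U_{q'}]]&6.&{*}\\
3.&\op{new}_b[\op{fix}[U_{q'}]]&7.&{*}\;U_{q_1}\,U_{q_2}\\
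4.&(\op{keep}_0)^c[\op{mark}_{a+c}[\op{fix}[U_{q'}]]]
\end{array}
\]
The sets of indices used here are generated by $m+1$ further
non-terminals. The start rule has right-hand side
$\lambda^6\,\op{fix}[U_{q_0}]$, where $q_0$ is the initial state and every
register receives the handle of $z$. This grammar has polynomial size, and
each $U_q$ generates only neutral trees.

Let $\Gamma$ code a memory. In cases 1--4, the contexts in which $U_{q'}$
can be reached code exactly the possible next memories. Case 5 gives a
proof of $Q$ exactly when $a$ has colour $c$. In cases 6 and 7, the head
must be $Q$ and $Q\ra Q\ra Q$ respectively, and the context is unchanged.
Hence $U_q$ generates a proof of $\Gamma\vdash Q$ if and only if the
configuration with state $q$ and this memory is accepting, by induction on
the generated tree in one direction and on the computation in the other.
\end{proof}

\subsection{A lower bound}

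\begin{proposition}\label{hard}
For fixed $d\geq1$, acceptance of tree machines at height $d$ is
$d$-EXPSPACE-hard under polynomial-time reductions.
\end{proposition}

\begin{proof}
Take an alternating Turing machine with one two-way infinite tape and two
successors for each non-halting configuration. Suppose that it halts on
input $w$ within $T=\exp_d(p(|w|))$ steps, where $p$ is a polynomial with
$p(|w|)\geq|w|$. The head and the input start at square $0$. Put
$n=2p(|w|)+4$ and $n_j=\exp_j(n)$. To \emph{assert} a test means to run it
on one side of an instruction of kind 7 and to continue on the other.

\emph{Numbers.} A \emph{$1$-number} is a node that has, for each $i<n$,
exactly one of two colours $(i,0)$ and $(i,1)$. It denotes a word of $n$
bits, hence a value below $n_1$. A \emph{$(j+1)$-number} is a node whose
children are $j$-numbers, exactly one for each value below $n_j$, each
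having exactly one of two further colours $\mathbf0$ and $\mathbf1$. It
denotes a word of $n_j$ bits, hence a value below $n_{j+1}$.

\emph{Tests.} Let $\mathcal B$ be a finite automaton that reads two binary
words in parallel, least significant bit first. We construct a test that,
given two $j$-numbers, accepts if and only if $\mathcal B$ accepts their
words. Taking fixed automata, this includes tests for being zero, being
maximal, and being the successor.

For $j=1$, guess the bits in order, assert the corresponding colours and
simulate $\mathcal B$. For $j+1$, select a child of each number and assert
that both are zero. Then repeat the following. Guess the bit colours of
the two selected children, assert them, and advance $\mathcal B$. Next,
either assert that the children are maximal and accept if $\mathcal B$ is
in a final state, or select a child of each number and assert that these
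are the successors of the previous ones. The assertions are tests on
$j$-numbers. They force the two words to be read in order and in full, so
the test is correct by induction.

\emph{Construction of numbers.} A new node at depth $d+1-j$ is made into a
$j$-number as follows. For $j=1$, give it one colour of each pair. For
$j>1$, create children one at a time, make each into a $(j-1)$-number, and
give it one bit colour. Assert that the first child is zero, that each
later one is the successor of the previous one, and that the last is
maximal. By induction, whenever the assertions succeed the result is a
$j$-number, and every value can be obtained. Each routine has its own
auxiliary registers. As $d$ is fixed, the routines have size polynomial in
$n$ and $|\mathcal B|$.

\emph{Simulation.} The main program creates $d$-numbers with values
$0,1,2,\dots$ as children of the root, in the same way. Read the even bits
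of a value as a number $t$ and its odd bits as a number $u$. Both range
below $2^{n_{d-1}/2}$, which exceeds $2T$. If $t'\leq t$ and $u'\leq u$,
then $(t',u')$ is created no later than $(t,u)$.

Immediately after constructing $(t,u)$, the program gives it one further
colour. This colour records the symbol in square $u-t$ at time $t$ and, if
the head is there, the state and the chosen successor. For $t=0$, the
symbol and state are determined by $w$. For $t>0$, they are determined by
the colours of $(t-1,u-2)$, $(t-1,u-1)$ and $(t-1,u)$, a negative second
coordinate standing for a blank square without the head. The program
guesses which case holds, selects the required nodes, guesses their
colours, and asserts all these guesses. The conditions on coordinates are
recognized by automata of size polynomial in $|w|$, so the tests above
apply.

If the square holds an accepting state, the program accepts. If it holds a
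rejecting state, the program blocks. For any other state, it chooses the
successor existentially or universally, as this state prescribes. The
coordinate $u$ of the head increases by $0$, $1$ or $2$ at each step. So
all the head squares are in range and are met in the order of time. Every
other guess is fixed by the assertions. The program therefore accepts if
and only if the Turing machine accepts $w$.
\end{proof}

\begin{theorem}\label{complexity}
Fix $d\geq1$. Deciding whether a positive formula of depth at most $d$ has
a proof-term, with unary de Bruijn indices, accepted by a given
nondeterministic tree automaton is $d$-EXPSPACE-complete. Hardness holds
for the single formula $A_d$ of minimal predicate logic.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{upper}, \ref{simulation} and~\ref{hard}.
\end{proof}

\section{Limits of grammatical descriptions}

A grammar of low order would solve the previous problem too quickly. The
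following bound is standard (compare \cite{Aehlig}); we prove it for our
definition of grammars.

\begin{proposition}\label{model}
For a fixed grammar of order $k$, the problem whether its language
contains a tree satisfying a given constraint is in $k$-EXPTIME.
\end{proposition}

\begin{proof}
Interpret $o$ by sets of states ordered by inclusion, arrows by monotone
functions, and $\varnothing$ and $+$ as before. A terminal $\tm{a}$ maps
$(Y_1,\dots,Y_n)$ to the set of states that have an $\tm{a}$-transition to
a tuple of $Y_1\times\dots\times Y_n$. Relate a set $L$ of trees to
$\op{st}(L)$, and relate two functions if they map related arguments to
related results. The two interpretations of each constant are related. By
induction on terms and on $\ell$, so are the two interpretations of each
approximant $N^\ell$. It thus suffices to compute the approximants in the
finite model and to look for an initial state in their limit at $S$.

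A type of order $j$ has at most $\exp_{j+1}(\poly)$ elements, each given
by a table of size $\exp_j(\poly)$. Variables have order less than $k$,
and non-terminals order at most $k$. So one round of approximation takes
time $\exp_k(\poly)$. The approximants increase, and hence are stationary
after $\exp_k(\poly)$ rounds.
\end{proof}

\begin{theorem}\label{lower}
For $d\geq1$, every grammar that generates exactly the proof-terms of
$A_d$, with unary de Bruijn indices, has order at least $d$. It has order
at least $d+1$ unless $d$-EXPTIME equals $d$-EXPSPACE.
\end{theorem}

\begin{proof}
By Theorem~\ref{complexity} and Proposition~\ref{model}, a grammar of
order $k$ would put $d$-EXPSPACE inside $k$-EXPTIME. For $k=d$ this is the
stated equality. For $k<d$ it contradicts the time hierarchy theorem.
\end{proof}

To leave the positive fragment, add the elimination rule for $\forall$:
from $\Gamma\vdash r\Downarrow\forall y\,C$, infer
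$\Gamma\vdash\tm{inst}(r)\Downarrow C[v/y]$ for any term $v$. Let
$A_\infty$ be $A_1$ with the hypothesis $G_1(z)$ replaced by
$\forall y\,G_1(y)$. This formula has two quantifiers, one positive and
one negative.

\begin{theorem}\label{negative}
No grammar, of any order, generates exactly the long normal proofs of
$A_\infty$, written with unary de Bruijn indices.
\end{theorem}

\begin{proof}
In the proof of Proposition~\ref{simulation}, replace the first $*$ of
$\op{new}_i$ by $\tm{inst}(*)$. Contexts now contain $\forall y\,G_1(y)$
in place of the formulae $G_{d-j}(x)$. Only this hypothesis can occur
under $\tm{inst}$, and typing forces $y$ to be instantiated by the node of
the handle $i$. So $\op{new}_i$ creates a child at any depth. The other
patterns contain no $\tm{inst}$ and behave as before. The constraint is
thus satisfied by a proof of $A_\infty$ if and only if the machine accepts
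with no bound on height.

Such a machine can maintain a queue along a single branch, with two
registers that start at the root. It appends a letter by moving the rear
register to a new child and colouring it. It removes a letter by moving
the front register to its child, guessing the colour and asserting it.
Finite automata with a queue simulate Turing machines, so acceptance is
undecidable. A grammar would make it decidable, by
Proposition~\ref{model}.
\end{proof}

The same proof applies if $v$ is recorded as a second subtree of
$\tm{inst}$, over any finite alphabet: the constraint leaves this subtree
free.

\section{Normal terms of positive types in System F}

Reading each type variable $X$ as an atom $P(X)$ turns a positive type of
System F into a positive formula, whose proof-terms are the long normal
inhabitants of the type \cite{bracket,DJ}. Here inhabitants are written
with unary de Bruijn indices and without type annotations. By
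Theorem~\ref{main}, the inhabitants of a positive type of depth $d$ form
the language of a grammar of polynomial size and order at most $2d+1$.
Conversely, reading $P(x)$ and $Q$ as type variables turns $A_d$ into a
positive type with the same proof-terms, for which order at least $d$ is
necessary.

Quantifiers at the front of a type need not be counted in $d$, since they
only add a fixed prefix to each inhabitant. Thus every prenex positive
type has a context-free tree grammar.

\begin{example}
The type $\forall X\,(X\ra((X\ra X)\ra X)\ra X)$ is given in \cite{DJ} as
a positive type that is not a datatype. Its long normal inhabitants are
generated by
\begin{align*}
S&\lra\tm{gen}(\tm{lam}(\tm{lam}(N\;\ix{1}\;\ix{0})))\\
N\,V\,F&\lra V\\
N\,V\,F&\lra\tm{app}(F,\tm{lam}(N\,(\tm{s}\,V+\tm{0})\,(\tm{s}\,F)))
\end{align*}
The parameter $V$ collects the variables of type $X$, and $F$ is the
variable of type $(X\ra X)\ra X$.
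\end{example}

\section*{Conclusion}

The information that schemes forget can be carried by the parameters of a
grammar. Two features of positive formulae make this possible:
eigenvariables form a tree of bounded height, and an outdated description
of a context is still sound. With unary de Bruijn indices, the order
needed in the worst case at depth $d$ lies between $d$ and $2d+1$.

Its exact value remains open. By Proposition~\ref{upper}, the complexity of
regular constraints cannot raise the lower bound beyond $d+1$, so any
further increase would need another method.

\end{document}
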